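# Continuous Gaussian limits of negatively associated samples and worst-case asymptotic variances of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which continuous Gaussian processes are weak limits of the empirical process of a negatively associated sequence of uniform random variables. They are the centered processes whose covariance nowhere exceeds that of the Brownian bridge. The sequence attaining a given limit need not be stationary, but the limits of strictly stationary, finitely dependent sequences are dense among them. Both statements extend to vectors uniform on a cube. It follows that splitting a kernel of bounded variation into two monotone parts loses nothing. For a fixed bandwidth and a density positive on its supporting interval, the worst-case asymptotic standard deviation of the kernel estimator is the sum of those of the two parts under independence. In the last section we let the bandwidth tend to zero, after the sample size has tended to infinity, and obtain exact worst-case constants.

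*AMS Subject Classification:* 60F17; 60E15; 62G07; 62G20

*Keywords:* Covariance function; Empirical process; Exponential rates; Kernel estimation; Negative association.

## 1. Introduction

For independent observations, a kernel density estimator with bandwidth $h$ has variance of order $1/(nh)$, and the empirical process behind it converges to the Brownian bridge. Much work on dependent samples looks for conditions under which similar conclusions hold.

Negative association (NA) goes back to Alam and Saxena [1] and Joag-Dev and Proschan [11]. Sums of monotone functions of NA variables behave at least as well as independent sums; see Newman [13] and Shao [16]. A kernel is not monotone, so one writes it as a difference of two monotone functions and treats them separately. In this way Jabbari Nooghabi [9] obtained, under a covariance condition, exponential bounds with exponent of order $nh^2/p_n$, where $p_n$ is a block length. Roussas [15] proved asymptotic normality under further conditions. For empirical processes under association and related covariance conditions, see Louhichi [12], Doukhan and Neumann [5] and Demichev [4]. These results do not say which limits can occur under NA, or how much the splitting of the kernel gives away.

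We answer the first question for continuous Gaussian limits and deduce the answer to the second. A centered Gaussian process $G$ with continuous paths is the limit of the empirical process of some NA sequence of uniform variables if and only if

$$E\,G(s)G(t)\le s\wedge t-st,\qquad s,t\in[0,1]. \tag{1.1}$$

This is a pointwise inequality, far weaker than domination of quadratic forms. It expresses only the negative dependence of pairs of observations, so the remaining inequalities in the definition of NA put no further restriction on $G$. There is a corresponding criterion on $[0,1]^q$.

Strictly stationary, finitely dependent sequences approximate every such $G$. For a density positive on its supporting interval, they show that the variance bound obtained by splitting the kernel is asymptotically exact for every kernel of bounded variation, every point and every fixed bandwidth. We do not decide whether each $G$ is attained exactly by a stationary sequence. In the applications $n\to\infty$ comes before $h\to0$, and the nearly extremal sequences depend on $h$.

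The closest earlier result is that, for jointly normal variables, NA is decided by the signs of the covariances [10, 11]. Its proof by interpolation is the model for ours, with the resampling of independent coordinates (compare Chatterjee [3]) replacing Gaussian interpolation. Our difficulty is that almost all the sampling noise must be cancelled and replaced by a prescribed noise, while every NA inequality is kept, including those for very rare events. Mixing known examples is not an option in general, since the class of NA laws is not convex (Root and Kon [14]).

Section 2 contains the definitions and three elementary lemmas. Section 3 gives the construction and its estimates. The main theorems are proved in Section 4 and applied in Section 5.

## 2. Definitions, assumptions and some lemmas

**Definition 2.1:** Random elements $X_i$ of a finite partially ordered set, or of $\mathbb R^q$ with the coordinatewise order, are NA if

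$$\operatorname{Cov}\big(\Phi(X_i,i\in A),\,\Phi'(X_j,j\in A')\big)\le0$$

for all disjoint finite $A,A'$ and all bounded measurable increasing $\Phi,\Phi'$. A sequence is finitely dependent if it is $m$-dependent for some $m$.

"Increasing" is always meant in the weak sense. NA is preserved by increasing functions of the individual $X_i$. Conditioning shows that a union of independent NA families is NA.

For $X_i$ uniform on $[0,1]^q$, put

$$\alpha_n(t)=n^{-1/2}\sum_{i=1}^n\big(1\{X_i\le t\}-t_1\cdots t_q\big).$$

Weak convergence refers to the Skorokhod space on $[0,1]^q$; see [2]. A function $G$ that vanishes whenever a coordinate is zero defines a finitely additive function on finite unions of boxes $(s,t]$, through $G((0,t])=G(t)$.

**Definition 2.2:** A centered Gaussian process $G$ on $[0,1]^q$ is *admissible* if it has continuous paths, vanishes whenever a coordinate is zero, and satisfies

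$$E\,G(\Lambda)G(\Lambda')\le|\Lambda\cap\Lambda'|-|\Lambda||\Lambda'| \tag{2.1}$$

for all finite unions $\Lambda,\Lambda'$ of boxes $(0,t]$. Here $|\Lambda|$ is Lebesgue measure. For $q=1$ this is (1.1).

The first assumption below is used for the construction and the second for the applications.

**A1.** $\mathcal Y$ is a finite partially ordered set with distinct least and greatest elements $y_-$ and $y_+$. The probability $p$ on $\mathcal Y$ is strictly positive, and $B(\varphi,\varphi'):=\operatorname{Cov}_p(\varphi,\varphi')\ge0$ for all increasing $\varphi,\varphi'$.

**A2.** The density $f$ is positive on an open interval $I$, possibly unbounded, and zero elsewhere. Its distribution function is $F$. The kernel $K$ is right-continuous and integrable, has integral one, and has finite total variation $\|dK\|$.

The covariance inequality in **A1** holds on every chain, and for every product measure on a product of chains [6].

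**Definition 2.3:** Identify matrices indexed by $\mathcal Y$ with bilinear forms. Let $\mathcal G(p)$ be the set of symmetric positive semidefinite $\Gamma$ such that $\Gamma(\varphi,\varphi')\le B(\varphi,\varphi')$ for all increasing $\varphi,\varphi'$. The *limit covariance* of a stationary sequence $(Y_i)$ in $\mathcal Y$ is the form

$$\lim_{n\to\infty} n^{-1}\operatorname{Cov}\Big(\sum_{i=1}^n\varphi(Y_i),\sum_{i=1}^n\varphi'(Y_i)\Big).$$

**Remark 1.** Every $\Gamma\in\mathcal G(p)$ annihilates the constants, and $\mathcal G(p)$ is compact because increasing functions span $\mathbb R^{\mathcal Y}$. For a strictly stationary NA sequence with marginal $p$ and increasing $\varphi,\varphi'$, the expression under the limit is bounded and decreases from $B(\varphi,\varphi')$. Hence the limit covariance exists and belongs to $\mathcal G(p)$.

**Lemma 2.1.** Let $\omega=(\omega_c)$ have independent, finitely valued coordinates. Independently for each $c$, let $\omega'_c$ equal $\omega_c$ with probability $\rho_c$ and be an independent copy otherwise. If $H,H'$ depend on finitely many coordinates, then

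$$\frac{\partial}{\partial\rho_c}E\big[H(\omega)H'(\omega')\big]=E\Big[\operatorname{Cov}_u\big(H(\omega^{c,u}),H'(\omega'^{\,c,u})\big)\Big].$$

The superscript means that coordinate $c$ is set to $u$, and $\operatorname{Cov}_u$ is taken with $u$ distributed as $\omega_c$.

**Proof.** The expectation is affine in $\rho_c$. Subtract its value at $0$ from its value at $1$. □

**Lemma 2.2.** Let $0<a<1$, $R>0$ and $m\ge2R$. Put $\kappa(l)=a\frac Rm(1-\frac Rm)^{l-1}$ for $1\le l\le m$, and $\kappa(l)=0$ otherwise. For $1\le l\le m$,

$$\frac{aRe^{-2R}}m\le\kappa(l)\le\frac Rm,\qquad \sum_{k\ge1}\kappa(k)\kappa(k+l)\le\frac a2\kappa(l). \tag{2.2}$$

For vectors $z_l$ and an integer interval $J\subset[1,m]$,

$$\Big|\sum_{l\in J}\kappa(l)z_l\Big|\le\frac Rm\max_{J'}\Big|\sum_{l\in J'}z_l\Big|, \tag{2.3}$$

where $J'$ runs over the subintervals of $J$.

**Proof.** Let $\gamma=R/m$. The first bounds use $e^{-2\gamma}\le1-\gamma\le1$. Next, $\kappa(k+l)\le(1-\gamma)^k\kappa(l)$, and $\sum_k\kappa(k)(1-\gamma)^k\le a(1-\gamma)/(2-\gamma)\le a/2$. Summation by parts gives (2.3). □

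**Lemma 2.3.** (Hoeffding [7]). Let $\zeta_1,\dots,\zeta_n$ be centered real variables, independent or NA, each taking values in an interval of length $M$. For real $\lambda$ and $t>0$,

$$Ee^{\lambda\sum\zeta_i}\le e^{n\lambda^2M^2/8},\qquad P\Big(\Big|\sum\zeta_i\Big|>t\Big)\le2e^{-2t^2/(nM^2)}.$$

The NA case reduces to the independent one through $E\prod e^{\lambda\zeta_i}\le\prod Ee^{\lambda\zeta_i}$.

## 3. Some preliminary results

Assume **A1** and fix $\Gamma\in\mathcal G(p)$. We construct a stationary sequence whose limit covariance is close to $\Gamma$.

For $z\in\mathbb R^{\mathcal Y}$, write $|z|=\sum_y|z(y)|$ and $\langle z,\varphi\rangle=\sum_yz(y)\varphi(y)$. Put $[\varphi]=\varphi(y_+)-\varphi(y_-)$. If $z$ has sum zero and $\varphi$ is increasing, then $|\langle z,\varphi\rangle|\le|z|[\varphi]$. With $\delta_y$ the unit mass at $y$, define

$$v(y)=\delta_y-p,\qquad \psi(y)=\Big(\frac{1\{y=y_+\}}{p(y_+)}-\frac{1\{y=y_-\}}{p(y_-)}\Big)(\delta_{y_+}-\delta_{y_-}).$$

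If $U$ has law $p$, then $v(U)$ and $\psi(U)$ are centered, and

$$E\langle v(U),\varphi\rangle\langle v(U),\varphi'\rangle=B(\varphi,\varphi'),\qquad E\langle v(U),\varphi\rangle\langle\psi(U),\varphi'\rangle=[\varphi][\varphi']. \tag{3.1}$$

The parameters are $a\in(0,1)$, $\theta\in(0,1-a]$ and a large integer $m$, chosen in that order. Set

$$b=\frac{1-a}2,\qquad R=\frac1{1-a},\qquad\eta=(\log m)^{-1/2},\qquad\beta=m^{-\eta/3}=e^{-\sqrt{\log m}/3},$$

and take $\kappa$ from Lemma 2.2. The positive constants $c_0,C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $\mathcal Y$, $p$ and $a$. In particular, they do not depend on $\theta$, $m$ or $\Gamma$.

For $k\in\mathbb Z$, take mutually independent $U_k,V_k,W_k$. The variables $U_k,V_k$ have law $p$, and $W_k$ is $a\Gamma^{1/2}$ applied to a vector of independent symmetric signs. Thus $W_k$ is bounded and centered, has sum zero, and has covariance $a^2\Gamma$. Put

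$$\xi_k=W_k-av(U_k)-\theta\psi(U_k)-\theta\psi(V_k),\qquad S_i=\sum_{l=1}^m\kappa(l)\xi_{i-l}.$$

For an integer interval $J$, let $N(J)$ be the larger of $m^{-1/3}$ and

$$\frac1m\max_{J'}\Big(\Big|\sum_{k\in J'}\xi_k\Big|+\Big|\sum_{k\in J'}v(V_k)\Big|\Big),$$

where $J'$ runs over the subintervals of $J$, including the empty one. Define

$$N_i=N([i-m,i-1]),\qquad\chi_i=(m^{1/3}N_i)^{-\eta}.$$

Since $m^{-1/3}\le N_i\le C$, and by (2.3),

$$c_0\beta\le\chi_i\le1,\qquad\chi_iN_i\le C\beta,\qquad|S_i|\le RN_i. \tag{3.2}$$

Finally, let

$$P_i^0=a\delta_{U_i}+b\delta_{V_i}+bp,\qquad P_i=P_i^0+\chi_iS_i-E(\chi_iS_i). \tag{3.3}$$

By (3.2), $|P_i-P_i^0|\le C\beta$. For large $m$, therefore, $P_i$ is a probability vector with $P_i\ge bp/2$. Given all the $U_k,V_k,W_k$, draw the $Y_i$ independently with laws $P_i$. The sequence $(Y_i)$ is strictly stationary and $m$-dependent, and its marginal is exactly $p$.

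The term $S_i$ removes the recent fluctuation of the $U_k$ and inserts that of the $W_k$. The factor $\chi_i$ weakens this correction, very slowly, when the recent past is atypical. The $V_k$ will let it detect an atypical pattern even on an arbitrary subset of the sample.

**Lemma 3.1.** The limit covariance $\Gamma^*$ of $(Y_i)$ is a continuous function of $\Gamma$. For large $m$, uniformly in $\Gamma\in\mathcal G(p)$,

$$\|\Gamma^*-\Gamma\|\le C_p(1-a),$$

where $C_p$ depends only on $\mathcal Y$ and $p$.

**Proof.** $\Gamma^*$ is a finite sum of continuous functions of $\Gamma^{1/2}$, which gives continuity. By Lemma 2.3, $P(\chi_i<1)\le Cm^2\exp(-c_0m^{1/3})$. Hence $Z_i=av(U_i)+bv(V_i)+S_i$ satisfies $E|P_i-p-Z_i|=o(1/m)$, and

$$\Gamma^*=B+\sum_{0<|l|\le m}\operatorname{Cov}(Z_0,Z_l)+o(1).$$

Let $\bar\kappa=\sum_l\kappa(l)$. The sequence $Z_i$ is a moving average, and $\operatorname{Cov}(Z_0)=(a^2+b^2)B+O(1/m)$. It follows that

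$$\Gamma^*=(1-a^2-b^2)B+\operatorname{Cov}\big(av(U_0)+bv(V_0)+\bar\kappa\xi_0\big)+o(1).$$

Now $0\le1-\bar\kappa\le1-a+e^{-R}\le2(1-a)$ and $b,\theta\le1-a$. So the vector inside the covariance is within $C_p(1-a)$ of $W_0$. □

We call $V_k$ the *test coordinate* and $(U_k,W_k)$ the *main coordinate* at site $k$. Let $c$ be one of these coordinates. Write $P_l^u$ for $P_l$ when $c$ is set to $u$, and put

$$\bar P_l=E_uP_l^u,\qquad\Delta_l(u)=P_l^u-\bar P_l,\qquad\|\Delta_l\|=\max_u|\Delta_l(u)|.$$

Let $\xi^c(u)$ be the part of $\xi_k$ that depends on $c$. Explicitly:

- for a test coordinate, $\Delta_k(u)=bv(u)$ and $\xi^c(u)=-\theta\psi(u)$;
- for a main coordinate with value $u=(y,w)$, $\Delta_k(u)=av(y)$ and $\xi^c(u)=w-av(y)-\theta\psi(y)$.

**Lemma 3.2.** We have $\Delta_l=0$ unless $k\le l\le k+m$. For $k<l\le k+m$,

$$\Delta_l(u)=\chi_l\kappa(l-k)\xi^c(u)+O(\eta\chi_l/m), \tag{3.4}$$

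where $\chi_l$ is evaluated at the unmodified coordinates.

**Proof.** Only the sites in $[l-m,l]$ enter $P_l$. Changing $c$ changes $N_l$ by at most $C/m$. Since $N_l\ge m^{-1/3}$, this multiplies $\chi_l$ by $1+O(\eta/(mN_l))$, and the new value $S_l^u$ satisfies $|S_l^u|\le CN_l$. Thus $\chi_l^uS_l^u=\chi_lS_l^u+O(\eta\chi_l/m)$. Subtract the mean over $u$. □

To prove NA, we pass from two identical copies of the coordinates to two independent copies in two stages. We use the notation of Lemma 2.1, with $\rho\in[0,1]$.

- *Stage 1.* The test coordinates have $\rho_c=\rho$ and are called active. The main coordinates have $\rho_c=1$.
- *Stage 2.* The test coordinates have $\rho_c=0$. The main coordinates have $\rho_c=\rho$ and are called active.

Primes denote quantities computed from the second copy. Fix a stage, a value of $\rho$, disjoint finite sets $A,A'\subset\mathbb Z$, and indices $i\in A$, $j\in A'$. Fix also $x\in\mathcal Y^{A\setminus\{i\}}$ and $x'\in\mathcal Y^{A'\setminus\{j\}}$. Put

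$$L=\prod_{l\in A\setminus\{i\}}P_l(x_l),\qquad L'=\prod_{l\in A'\setminus\{j\}}P'_l(x'_l).$$

Let $Q$ be the joint law of the two copies, reweighted by $LL'/E(LL')$.

For a coordinate $c$ at site $k$, let $s_c$ be the larger of

$$\max_u\ \max_{t\ge k}\ \Big|\sum_{l\in A\setminus\{i\},\ l>t}\log\frac{P_l^u(x_l)}{\bar P_l(x_l)}\Big|$$

and its primed analogue. It measures what the later observations reveal about $c$. Lemma 3.2 and $P_l\ge bp/2$ give

$$s_c\le C\ \text{ for every }c,\qquad s_c\le C(\theta+\eta)\ \text{ for test coordinates}. \tag{3.5}$$

**Lemma 3.3.** There is a constant $C_1$, depending only on $\mathcal Y,p,a$, with the following property. For increasing $\varphi,\varphi'$ with $[\varphi]=[\varphi']=1$, set

$$T_c=E_u\big[\langle\Delta_i(u),\varphi\rangle\langle\Delta'_j(u),\varphi'\rangle\big]+C_1s_c\|\Delta_i\|\|\Delta'_j\|.$$

If $E_Q\sum_{c\text{ active}}T_c\le0$ in both stages and for all the choices above, then $(Y_i)$ is NA.

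**Proof.** Let $\Phi,\Phi'$ be increasing on $\mathcal Y^A,\mathcal Y^{A'}$. Let $H,H'$ be their conditional expectations given the coordinates. Conditional independence gives $\operatorname{Cov}(\Phi,\Phi')=\operatorname{Cov}(H,H')$. By Lemma 2.1, this is the sum over the two stages of

$$\int_0^1\sum_{c\text{ active}}E\Big[\operatorname{Cov}_u\big(H(\omega^{c,u}),H'(\omega'^{\,c,u})\big)\Big]\,d\rho. \tag{3.6}$$

Fix $c$ at site $k$. In $H=\sum_y\Phi(y)\prod_{l\in A}P_l(y_l)$, pass from $\bar P_l$ to $P_l^u$ one factor at a time, in decreasing order of $l$. Up to a term free of $u$, this expresses $H(\omega^{c,u})$ as

$$\sum_{i\in A}\ \sum_{x\in\mathcal Y^{A\setminus\{i\}}}\bar L\,r(u)\,\langle\Delta_i(u),\Phi(\cdot,x)\rangle,$$

where

$$\bar L=\prod_{l\in A\setminus\{i\}}\bar P_l(x_l),\qquad r(u)=\prod_{l\in A,\ l>i}\frac{P_l^u(x_l)}{\bar P_l(x_l)}.$$

Only $i\ge k$ contributes, and then $|\log r(u)|\le s_c$. The section $\Phi(\cdot,x)$ is increasing. Either it is constant and contributes nothing, or it is a positive multiple of some $\varphi$ with $[\varphi]=1$.

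Expand $H'$ in the same way. The integrand of (3.6) becomes a linear combination, with nonnegative deterministic coefficients, of the quantities

$$\sum_{c\text{ active}}E\Big[\bar L\bar L'\operatorname{Cov}_u\big(r\langle\Delta_i,\varphi\rangle,\,r'\langle\Delta'_j,\varphi'\rangle\big)\Big]. \tag{3.7}$$

Let $E_c$ denote integration over the pair $(\omega_c,\omega_c')$ alone. In $LL'/(\bar L\bar L')$, the factors with $l<k$ equal one. Those with $l>k$ have product in $[e^{-2s_c},e^{2s_c}]$. Because $A\cap A'=\emptyset$, there is at most one factor with $l=k$, and its $E_c$-mean is one. Therefore

$$e^{-2s_c}\le \frac{E_c(LL')}{\bar L\bar L'}\le e^{2s_c}.$$

Also $E_u\Delta_i=E_u\Delta_j'=0$, and $r,r'=1+O(s_c)$ by (3.5). For a suitable $C_1$, the expression in square brackets in (3.7) is consequently at most $E_c(LL')\,T_c$. Since $T_c$ does not depend on $(\omega_c,\omega'_c)$, (3.7) is at most $E(LL')\,E_Q\sum_cT_c\le0$. □

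The next lemma is the reason for making the test coordinates independent first.

**Lemma 3.4.** In Stage 2, for large $m$ and uniformly in all the choices above, the following event has $Q$-probability at least $1-1/m$: every main coordinate $c$ at a site in $[i-m,i]$ satisfies $s_c\le C\eta$.

**Proof.** Define

$$e_l=\frac{p(x_l)}{P_l^0(x_l)}\,v(x_l)\ \text{ for }l\in A\setminus\{i\},\qquad e_l=0\ \text{ otherwise},$$

and put $\zeta_l=be_l-v(V_l)$. These vectors are bounded by $C$.

*Step 1: the partial sums of $\zeta_l$ are small.* Define $Q^0$ like $Q$, with $P^0$ in place of $P$ in both copies. Under $Q^0$, different sites are independent. A site $l\in A\setminus\{i\}$ is reweighted by $P_l^0(x_l)/p(x_l)$, so

$$E_{Q^0}e_l=v(x_l),\qquad E_{Q^0}v(V_l)=bv(x_l).$$

At every other site, $V_l$ keeps the law $p$, because in Stage 2 it is independent of the whole second copy. Hence the $\zeta_l$ are independent and centered under $Q^0$. The same holds for the $\zeta_l'$.

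Let $\Omega_0$ be the event that

$$\Big|\sum_{l\in J}\zeta_l\Big|\le\beta^{1/3}m\quad\text{and}\quad\Big|\sum_{l\in J}\zeta'_l\Big|\le\beta^{1/3}m \tag{3.8}$$

for every interval $J\subset[i-m,i+m]$.

Up to normalization, $dQ/dQ^0$ is a product of factors $e^{O(\beta)}$. At most $3m+1$ of them depend on the sites in $[i-m,i+m]$. Conditionally on all other sites, the density is therefore at most $e^{C\beta m}$. Lemma 2.3 gives, for large $m$,

$$Q(\Omega_0^c)\le Cm^2\exp\big(C\beta m-c_0\beta^{2/3}m\big)\le1/m.$$

*Step 2: reduction to a weighted sum.* Work on $\Omega_0$, and let $c$ be at site $k\in[i-m,i]$. If $z$ has sum zero and $l\in A\setminus\{i\}$, then $z(x_l)/P^0_l(x_l)=\langle e_l,z/p\rangle$. For such $l$ in $(k,k+m]$, we have $\bar P_l=P_l^0+O(\beta)$, and (3.4) yields

$$\log\frac{P_l^u(x_l)}{\bar P_l(x_l)}=\chi_l\kappa(l-k)\langle e_l,\xi^c(u)/p\rangle+O(\eta/m).$$

It remains to prove, for $t\ge k$, that

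$$\Big|\sum_{t<l\le k+m}\chi_l\kappa(l-k)e_l\Big|\le C\eta. \tag{3.9}$$

*Step 3: proof of (3.9).* For $k<l\le k+m$, put

$$\tilde N_l=\max\{N([l-m,k]),\,N([k+1,l-1])\},\qquad\tilde\chi_l=(m^{1/3}\tilde N_l)^{-\eta}.$$

Since $\tilde N_l\le N_l\le2\tilde N_l$, replacing $\chi_l$ by $\tilde\chi_l$ in (3.9) costs $O(\eta)$. The first term of the maximum decreases in $l$ and the second increases. Thus $J_\tau=\{l\in(t,k+m]:\tilde\chi_l>\tau\}$ is an interval for each $\tau\in(0,1)$.

Let $J\subset J_\tau$ be an interval with right endpoint $l$. Then $J\setminus\{l\}\subset[k+1,l-1]$ and $\tilde\chi_l\tilde N_l\le C\beta$. Hence

$$\Big|\sum_{l'\in J}v(V_{l'})\Big|\le m\tilde N_l+2\le Cm\beta/\tau+2.$$

Combining this with (3.8) and (2.3), we get

$$\Big|\sum_{l\in J_\tau}\kappa(l-k)e_l\Big|\le C\min\{1,\ \beta/\tau+\beta^{1/3}\}.$$

Integration over $\tau\in(0,1)$ bounds the sum with weights $\tilde\chi_l$ by $C\beta^{1/3}\le C\eta$. This proves (3.9). The primed sums are treated identically. □

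## 4. Main results

We first verify that the construction is negatively associated.

**Lemma 4.1.** Assume **A1** and fix $a$. If $\theta$ is small enough, and then $m$ is large enough, $(Y_i)$ is NA for every $\Gamma\in\mathcal G(p)$.

**Proof.** We check the condition of Lemma 3.3. By symmetry, let $i<j$. Only coordinates at sites $k\in[j-m,i]$ can have $T_c\ne0$. We may therefore assume that $j-i\le m$, so that $\kappa(j-i)\ge c_0/m$.

*Stage 1.* By (3.1), (3.4) and (3.5), the coordinate at site $i$ contributes at most

$$-b\theta\chi'_j\kappa(j-i)+C\big(\eta+(\theta+\eta)^2\big)\chi'_j/m.$$

There are at most $m$ other coordinates, and each contributes at most $C(\theta+\eta)^2\chi'_j/m^2$. Hence

$$\sum_cT_c\le\frac{\chi'_j}m\big(-c_0\theta+C\theta^2+C\eta\big).$$

This is negative if $\theta$ is small and then $m$ is large.

*Stage 2.* Put $M=a^2B(\varphi,\varphi')+a\theta$. By **A1**, $M\ge a\theta$. For the main coordinate at site $i$, (3.1) gives

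$$E_u\langle\Delta_i(u),\varphi\rangle\langle\xi^c(u),\varphi'\rangle=-M.$$

For every main coordinate, the hypothesis $\Gamma\in\mathcal G(p)$ gives

$$E_u\langle\xi^c,\varphi\rangle\langle\xi^c,\varphi'\rangle=a^2\Gamma(\varphi,\varphi')+a^2B(\varphi,\varphi')+2a\theta+O(\theta^2)\le2M+C\theta^2.$$

Let $s$ be the largest $s_c$ among the main coordinates at sites in $[j-m,i]$. Using (3.4), then $\chi_i\le1$ and (2.2), we obtain

$$\begin{aligned}\sum_cT_c&\le-\chi'_j\kappa(j-i)M+\chi_i\chi'_j(2M+C\theta^2)\sum_{k<i}\kappa(i-k)\kappa(j-k)+\frac{C(\eta+s)\chi'_j}m\\&\le\chi_j'\kappa(j-i)\big(-(1-a)M+C\theta^2\big)+\frac{C(\eta+s)\chi'_j}m\\&\le\frac{\chi'_j}m\big(-c_0\theta+C\theta^2+C(\eta+s)\big).\end{aligned}$$

Take $\theta$ small and then $m$ large. On the event of Lemma 3.4, the last expression is at most $-c_0\theta\beta/m$, by (3.2). Off that event it is at most $C/m$, by (3.5). Consequently

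$$E_Q\sum_cT_c\le-\frac{c_0\theta\beta}{2m}+\frac C{m^2}<0$$

for large $m$, since $m\beta\to\infty$. □

**Theorem 4.1.** Assume **A1**. The limit covariances of strictly stationary, finitely dependent NA sequences with marginal $p$ form a dense subset of $\mathcal G(p)$. They include every $\Gamma\in\mathcal G(p)$ such that $\Gamma(\varphi,\varphi)>0$ for all nonconstant $\varphi$, and $\Gamma(\varphi,\varphi')<B(\varphi,\varphi')$ for all nonconstant increasing $\varphi,\varphi'$.

**Proof.** Density follows from Remark 1 and Lemmas 3.1 and 4.1, on letting $a\to1$.

Suppose that $\Gamma$ satisfies the strict inequalities. By compactness, $\mathcal G(p)$ contains a closed ball around $\Gamma$ in the space of symmetric forms annihilating the constants. Choose the parameters so that Lemma 4.1 applies and the error in Lemma 3.1 is at most the radius. Then $\Gamma_1\mapsto\Gamma+\Gamma_1-\Gamma_1^*$ maps the ball continuously into itself. Brouwer's theorem gives a fixed point, at which $\Gamma_1^*=\Gamma$. □

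We now pass to continuous marginals.

**Theorem 4.2.** Let $G$ be admissible on $[0,1]^q$. For each $d\ge2$ there is a strictly stationary, finitely dependent NA sequence, uniform on $[0,1]^q$, whose empirical process converges weakly to a continuous centered Gaussian process $G_d$. These processes can be coupled with $G$ so that

$$E\|G_d-G\|_\infty^2\longrightarrow0\qquad(d\to\infty).$$

**Proof.** Let $p$ be uniform on $\mathcal Y=\{1,\dots,d\}^q$, and let $C_y$ be the cell $((y-\mathbf 1)/d,\,y/d]$. Let $\Gamma$ be the covariance matrix of $(G(C_y))$.

By (2.1), $G$ gives mass zero to the whole cube. Every increasing function on $\mathcal Y$ is a constant minus a nonnegative combination of indicators of lower sets. Thus (2.1) implies $\Gamma\in\mathcal G(p)$.

By Theorem 4.1, choose an $m$-dependent stationary NA sequence $(Y_i)$ with marginal $p$ and limit covariance $\Gamma^*$ close to $\Gamma$. We take it so close that a centered normal vector $Z$ with covariance $\Gamma^*$ can be coupled to satisfy

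$$E\Big(\sum_y|Z_y-G(C_y)|\Big)^2\le1/d. \tag{4.1}$$

Let $X_i=(Y_i-\mathbf 1+\Theta_i)/d$, where the $\Theta_i$ are independent uniform vectors, independent of $(Y_i)$. Each $X_i$ is uniform, and conditioning on $(Y_i)$ shows that $(X_i)$ is NA.

Splitting the indices modulo $m+1$ writes $\alpha_n$ as a combination, with bounded coefficients, of $m+1$ empirical processes of independent samples. Hence it is tight with continuous limits [2]. The central limit theorem for $m$-dependent sequences [8] identifies a Gaussian limit $G_d$, whose covariance is the limit of those of $\alpha_n$. The vector $(G_d(C_y))$ has the law of $Z$.

Let $\Pi_d$ denote multilinear interpolation on the grid of mesh $1/d$. Then

$$E\big[1\{X_i\le\cdot\}\mid (Y_l)_l\big]=\Pi_d1\{X_i\le\cdot\}.$$

So the summands of $\alpha_n-\Pi_d\alpha_n$ are uncorrelated, and each has the same law as under independence. It follows that $G_d-\Pi_dG_d$ has the law of $G^0-\Pi_dG^0$, where $G^0$ is the limit under independence.

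Extend the coupling (4.1) to the whole processes. Then

$$E\|G_d-G\|_\infty^2\le3\big(E\|G^0-\Pi_dG^0\|_\infty^2+1/d+E\|G-\Pi_dG\|_\infty^2\big).$$

The supremum of a continuous Gaussian process on the cube is square integrable. The right side therefore tends to zero by dominated convergence. □

**Theorem 4.3.** A Gaussian process $G$ on $[0,1]^q$ with continuous paths is the weak limit of the empirical process of some NA sequence of uniform vectors, not required to be stationary, if and only if it is admissible.

**Proof.** Suppose $G$ is such a limit, and let $\Lambda,\Lambda'$ be as in Definition 2.2. Their indicators are decreasing on $(0,1]^q$, so

$$E\,\alpha_n(\Lambda)\alpha_n(\Lambda')\le|\Lambda\cap\Lambda'|-|\Lambda||\Lambda'|.$$

Lemma 2.3 gives uniform integrability, so the first two moments pass to the limit. Hence $G$ is admissible.

Conversely, let $G$ be admissible. Take independent versions of the sequences in Theorem 4.2, with empirical processes $\alpha^{(d)}_k$. Choose $k_d$ so that, for $k\ge k_d$, the laws of $\alpha_k^{(d)}$ and $G_d$ are within Prokhorov distance $1/d$. Then choose recursively

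$$n_d\ge\max\big\{k_d,\ d\,(k_{d+1}+n_2+\dots+n_{d-1})^2\big\}.$$

Concatenate the first $n_d$ terms of the $d$-th sequence, for $d=2,3,\dots$. The result is NA with uniform marginals.

If $n=n_2+\dots+n_d+k$ with $0\le k<n_{d+1}$, then in the supremum norm

$$\alpha_n=\sqrt{n_d/n}\;\alpha^{(d)}_{n_d}+\sqrt{k/n}\;\alpha_k^{(d+1)}+O(d^{-1/2}).$$

Along those $n$ with $k<k_{d+1}$, the second term is $O(d^{-1/2})$ and $n_d/n\to1$, so the limit is $G$. Along the others, the two processes are independent and each converges to $G$. Every subsequence then has a further subsequence converging to $\sqrt\lambda\,G+\sqrt{1-\lambda}\,G'$, for some $\lambda\in[0,1]$ and an independent copy $G'$. This process has the law of $G$. □

We can now evaluate the usual treatment of nonmonotone functions. Let $\mathcal N(f)$ be the class of strictly stationary, finitely dependent NA sequences with density $f$.

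**Theorem 4.4.** Let $f$ be as in **A2**. Let $g=g_1-g_2$, where $g_1,g_2$ are bounded and increasing on $I$ and the measures $dg_1,dg_2$ are mutually singular. Put $\sigma_r^2=\operatorname{Var}g_r(X_1)$ for $r=1,2$. Every NA sequence with density $f$ satisfies $\operatorname{Var}\sum_{i\le n}g(X_i)\le n(\sigma_1+\sigma_2)^2$, and

$$\sup_{\mathcal N(f)}\ \lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i=1}^ng(X_i)=(\sigma_1+\sigma_2)^2. \tag{4.2}$$

**Proof.** The upper bound follows from NA and the triangle inequality. If $\sigma_1\sigma_2=0$, independent observations attain it. Suppose that $\sigma_1\sigma_2>0$.

With $\alpha_n$ the empirical process of $(F(X_i))$,

$$n^{-1/2}\sum_{i\le n}\big(g(X_i)-Eg(X_i)\big)=-\int_I\alpha_n(F(y))\,dg(y)\quad\text{a.s.}$$

By Theorem 4.2 and the quantile transformation, the supremum in (4.2) is at least $\operatorname{Var}\int G(F)\,dg$ for every admissible $G$.

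Take independent Brownian bridges $G^+$ and $\tilde G$. Define the standard normal variables

$$Z=\sigma_1^{-1}\int G^+(F)\,dg_1,\qquad\tilde Z=\sigma_2^{-1}\int\tilde G(F)\,dg_2,$$

and set

$$G^-(t)=\tilde G(t)-(\tilde Z+Z)\operatorname{Cov}(\tilde G(t),\tilde Z).$$

This replaces the component $\tilde Z$ of $\tilde G$ by $-Z$. Hence $G^-$ is again a Brownian bridge, and $\int G^-(F)\,dg_2=-\sigma_2Z$. Moreover,

$$\operatorname{Cov}(G^+(s),G^-(t))=-\operatorname{Cov}(G^+(s),Z)\operatorname{Cov}(\tilde G(t),\tilde Z)\le0.$$

For continuous $w:[0,1]\to[0,1]$, the process $G=wG^++(1-w)G^-$ is admissible. Indeed, its covariance at $(s,t)$ is a convex combination of four numbers not exceeding $s\wedge t-st$.

Since $F$ is injective on $I$ and $dg_1\perp dg_2$, we can choose $w$ to make $\int(1-w(F))\,dg_1+\int w(F)\,dg_2$ arbitrarily small. Then $\int G(F)\,dg$ is arbitrarily close in $L^2$ to $(\sigma_1+\sigma_2)Z$. □

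## 5. Some examples

Under **A2**, with $F_n$ the empirical distribution function, the kernel estimator is

$$\hat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)=\frac1h\int F_n(x-hu)\,dK(u). \tag{5.1}$$

The sequences used below have covariances that vanish beyond a finite lag. Thus the worst cases are unchanged by any assumption that concerns only the eventual decay of the covariances.

**Example 5.1.** Let $K=K_1-K_2$ be the Jordan decomposition, and let $\sigma_r(x,h)$ be the standard deviation of $K_r((x-X_1)/h)$. Theorem 4.4 gives, for every $x$ and $h>0$,

$$\sup_{\mathcal N(f)}\ \lim_{n\to\infty}nh^2\operatorname{Var}\hat f_{n,h}(x)=\big(\sigma_1(x,h)+\sigma_2(x,h)\big)^2. \tag{5.2}$$

The inequality (5.3) below is a standard consequence of Lemma 2.3. Its optimality is what (5.2) adds.

**Theorem 5.1.** Assume **A2** and let $x\in I$. As $h\to0$, the quantity (5.2) tends to $\|dK\|^2F(x)(1-F(x))$. Every NA sequence with density $f$ satisfies, for all $n$ and all $h,\varepsilon>0$,

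$$P\big(|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|>\varepsilon\big)\le2\exp\Big(-\frac{2nh^2\varepsilon^2}{\|dK\|^2}\Big). \tag{5.3}$$

If $F(x)=1/2$, the constant $2/\|dK\|^2$ cannot be increased on $\mathcal N(f)$, even with a prefactor depending on the sequence and on $h$.

**Proof.** Since $K$ vanishes at $\pm\infty$, each $K_r$ has total increase $\|dK\|/2$. By bounded convergence, $\sigma_r^2(x,h)\to\|dK\|^2F(x)(1-F(x))/4$. This gives the limit.

By Lemma 2.3, $E\exp(\pm\lambda(F_n-F)(y))\le\exp(\lambda^2/(8n))$ for every $y$. Apply Jensen's inequality to (5.1), with the probability measure $|dK|/\|dK\|$. Markov's inequality then gives (5.3).

Suppose that the bound holds with a constant $\gamma$ in place of $2/\|dK\|^2$. Fix $h$ and a sequence in $\mathcal N(f)$, and put $\varepsilon=t/(h\sqrt n)$. Let $n\to\infty$, using the central limit theorem, and then let $t\to\infty$. We obtain $2\gamma\lim_nnh^2\operatorname{Var}\hat f_{n,h}(x)\le1$. Taking the supremum and letting $h\to0$ gives $\gamma\le2/\|dK\|^2$. □

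So the block length can be removed from the pointwise exponent in [9], but the factor $h^2$ cannot be improved uniformly over these sequences.

**Example 5.2.** For the integrated variance, the worst limit is a rapidly oscillating wave. Put

$$M_K=\sup_{\omega\in\mathbb R}\Big|\int e^{\mathrm i\omega u}\,dK(u)\Big|.$$

For the standard normal kernel, $M_K^2=1/e$, whereas $\|dK\|^2=2/\pi$.

**Theorem 5.2.** Assume **A2** and $\int|y|f(y)\,dy<\infty$. Then

$$\lim_{h\to0}\ \sup_{\mathcal N(f)}\ \liminf_{n\to\infty}\ nh^2\int\operatorname{Var}\hat f_{n,h}(x)\,dx=M_K^2\int F(y)(1-F(y))\,dy.$$

The right side bounds $nh^2\int\operatorname{Var}\hat f_{n,h}(x)\,dx$ for every NA sequence with density $f$ and all $n,h$.

**Proof.** Plancherel's theorem and (5.1) give $h\|\hat f_{n,h}-E\hat f_{n,h}\|_2\le M_K\|F_n-F\|_2$. Since $n\operatorname{Var}F_n(y)\le F(y)(1-F(y))$, the upper bound follows.

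Take finitely many disjoint intervals $[a_k,b_k]\subset I$. Choose continuous $w_k$, supported in $[a_k,b_k]$, with $w_k^2\le F(a_k)(1-F(b_k))$. We can make $\sum_k\int w_k^2$ arbitrarily close to $\int F(1-F)$. For independent standard normal $Z_k,Z_k'$, define

$$G(F(y))=\sum_kw_k(y)\big(Z_k\cos(\omega y/h)+Z'_k\sin(\omega y/h)\big),$$

with $G(0)=G(1)=0$. The bound on $w_k$ makes $G$ admissible for every $h$ and $\omega$.

By Theorem 4.2, (5.1) and Fatou's lemma, the supremum in the statement is at least

$$\iint\cos(\omega(u-u'))\sum_k\Big(\int w_k(x-hu)w_k(x-hu')\,dx\Big)\,dK(u)\,dK(u').$$

As $h\to0$, this tends to $|\int e^{\mathrm i\omega u}dK(u)|^2\sum_k\int w_k^2$ by dominated convergence. Take the supremum over $\omega$ and the $w_k$. □

**Example 5.3.** Negative association does not make the Kolmogorov–Smirnov test conservative. Let $w_1,\dots,w_r$ be nonnegative continuous functions with maximum $1/4$ and disjoint supports in $[1/4,3/4]$. For independent standard normal $Z_k$, the process $G=\sum_kw_kZ_k$ is admissible, because $s\wedge t-st\ge1/16$ on $[1/4,3/4]^2$.

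Its supremum norm is $\max_k|Z_k|/4$, which tends to infinity in probability as $r\to\infty$. Fix any critical value for $\|\alpha_n\|_\infty$. By Theorem 4.2, there are strictly stationary, finitely dependent NA sequences of uniform variables for which the test rejects the true marginal with asymptotic probability arbitrarily close to one.
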